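# On the Complexity of Neural Network Classifiers of Fixed Depth: Superpolynomial Betti Numbers With Two Hidden Tanh Layers

Claude

*Autonomous unpublished manuscript*

***Abstract*— Bianchini and Scarselli measured the complexity of a classifier by the Betti numbers of its decision region, and contrasted polynomial growth for one hidden layer with exponential growth for unbounded depth. For piecewise linear activations, the growth is known to be polynomial at every fixed depth. We show that for the hyperbolic tangent this fails already with two hidden layers. In any fixed input dimension, any prescribed Betti numbers with sum $\beta$ are realized exactly by such a network with $\beta^{o(1)}$ hidden units, if the weights are unrestricted. The same holds for every Pfaffian sigmoid that approaches one of its limits faster than any power. For the hyperbolic tangent with three hidden layers, superpolynomial growth persists even when all weights and biases are arbitrarily small. The proofs combine a separation identity, recently used to disprove the real $\tau$-conjecture, with a patchworking argument and a discrete superoscillating sum.**

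***Index Terms*— Betti numbers, depth separation, Pfaffian functions, superoscillation, Vapnik–Chervonenkis dimension (VC-dim).**

## I. Introduction

Let $f_{\mathcal N}:\mathbb R^n\to\mathbb R$ be the function implemented by a network $\mathcal N$ with $h$ hidden units. Bianchini and Scarselli [1] proposed to compare architectures through the Betti numbers $b_i(S_{\mathcal N})$ of the region $S_{\mathcal N}=\{f_{\mathcal N}\ge0\}$, and through their sum $B(S_{\mathcal N})$. They bounded $B(S_{\mathcal N})$ by a polynomial in $h$ for one hidden layer of arctangent units. They also built sigmoidal networks whose depth is proportional to $h$ and whose Betti numbers are exponential in $h$.

For the hyperbolic tangent, their upper bound contains the factor $2^{h(h-1)/2}$ at every depth. They regarded their bounds as improvable, and attributed the discrepancy between the two activations to the available proof techniques. The natural improvement would be a bound that is polynomial in $h$ once the input dimension and the depth are fixed. Exactly this is true for ReLU networks [2]. It would mean that superpolynomial topological complexity requires growing depth.

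We prove that no such improvement is possible for tanh. Throughout, logarithms are natural and

$$\gamma(h)=\sqrt{\frac{\log\log h}{\log\log\log h}},$$

so that $\gamma(h)\to\infty$. The main conclusions are the following.

*Proposition 1:* Fix $n$. For every vector of nonnegative integers $(\beta_0,\dots,\beta_{n-1})$ with $\beta_0\ge1$ and sum $\beta$, some tanh network with two hidden layers, unrestricted weights and $\beta^{o(1)}$ hidden units has a decision region with exactly these Betti numbers.

*Proposition 2:* For every $\varepsilon>0$, the number of components of $S_{\mathcal N}$ is not polynomially bounded in $h$ over tanh networks with one input, three hidden layers, and all weights and biases in $[-\varepsilon,\varepsilon]$.

Table I places the quantitative statements beside known bounds.

TABLE I. BOUNDS ON $B(S_{\mathcal N})$ FOR $h$ HIDDEN UNITS, WITH $n$ AND $l$ FIXED AND $h$ LARGE. HERE $c>0$ IS AN ABSOLUTE CONSTANT

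| Inputs | Hidden layers | Activation | Parameters | Bound | Source |
|---|---|---|---|---|---|
| | | *Upper bounds* | | | |
| $n$ | 1 | arctan | any | $O((n+h)^{n+2})$ | [1] |
| $n$ | $l$ | ReLU | any | $h^{O(1)}$ | [2] |
| $n$ | $l$ | tanh | any | $2^{O(h^2)}$ | [1] |
| | | *Lower bounds* | | | |
| $n$ | $l\ge2$ | tanh, logistic, erf | any | $h^{c\,nl\,\gamma(h)}$ | Corollary 1 |
| 1 | 3 | tanh | in $[-\varepsilon,\varepsilon]$ | $h^{c\,\gamma(h)}$ | Theorem 4 |

Two other comparisons between depths are affected. With unrestricted weights, two hidden tanh layers of size $2^{o(k)}$ approximate the $k$-fold iterate of the tent map uniformly, whereas ReLU networks of any fixed depth need $2^{\Omega(k)}$ units [3]. Moreover, tanh networks with three hidden layers and $p$ parameters can have VC-dim growing faster than $p\log p$.

The algebraic tool behind these results is taken from Frijio's disproof of the $\tau$-conjecture for Newton polygons [4]. We reprove it in the form that we need, and Section IV separates what is borrowed from what is added. Section II fixes the notation, Section III states the results, and Section V concludes. All proofs are in the Appendix.

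## II. Notation

### A. Networks and Activation Functions

As in [1], networks are layered, have no shortcut connections, and have a single linear output unit. We write $n$ for the number of inputs, $l$ for the number of hidden layers, and $h$ for the total number of hidden units. The *parameters* are the weights and biases. They are arbitrary real numbers unless stated otherwise.

A *light-tailed sigmoid* is a bounded, increasing, nonconstant function $\sigma$ that is Pfaffian on $\mathbb R$ and satisfies, for at least one choice of sign,

$$|t|^m\,|\sigma(t)-\sigma(\pm\infty)|\to0\quad\text{as }t\to\pm\infty,\ \text{ for every }m.$$

The hyperbolic tangent, the logistic function and the error function are light-tailed. The arctangent is not. We need only two facts about Pfaffian functions [5]. First, $\sigma$ is analytic. Second, a polynomial in $\sigma$ and its derivatives either vanishes identically or has finitely many zeros.

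### B. Grids and Circuits

Let $\Lambda_k=\{0,\dots,2^k-1\}^n$. A point $a\in\Lambda_k$ is described by its $nk$ binary digits. A function $\chi:\Lambda_k\to\{0,1\}$ has *size at most $s$* if $s\ge nk$ and $\chi$ is computed from these digits by a Boolean circuit with at most $s$ gates of fan-in two. The size of a subset of $\Lambda_k$ is that of its indicator. Addition, comparison, and the selection of a digit by its index all require $O(k)$ gates.

Put $\rho(s)=\sqrt{\log\log s/\log s}$. For fixed $c>0$,

$$s=(c+o(1))\,\gamma(h)\log h\quad\Longrightarrow\quad s\rho(s)=(c+o(1))\log h. \tag{1}$$

## III. Theoretical Results

### A. Lower Bounds With Unrestricted Parameters

In this subsection, $\sigma$ is any light-tailed sigmoid. The first theorem shows that two hidden layers reproduce the topology of a set of grid cells at a cost that is subexponential in its circuit size.

*Theorem 1:* For every $n$ there is a constant $C$ with the following property. Let $s$ be sufficiently large, and let $A\subseteq\{1,\dots,2^k-2\}^n$ be a nonempty set of size at most $s$. Then there is a network $\mathcal N$ with two hidden layers and at most $\exp(Cs\rho(s))$ hidden units such that $S_{\mathcal N}$ is compact and homotopy equivalent to $A+[-\frac12,\frac12]^n$.

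Sets of logarithmic circuit size already realize all possible Betti numbers. This gives Proposition 1.

*Theorem 2:* For every $n$ there is a constant $C$ with the following property. Let $\beta_0\ge1$ and $\beta_1,\dots,\beta_{n-1}\ge0$ be integers whose sum $\beta$ is sufficiently large. Then some network with $n$ inputs, two hidden layers and at most $\beta^{C/\gamma(\beta)}$ hidden units satisfies $b_i(S_{\mathcal N})=\beta_i$ for all $0\le i\le n-1$.

The exponential lower bound of [1] comes from composing a folding map with itself. For the tent map, two hidden layers can approximate this composition directly. Let

$$t_k(x)=2^k\operatorname{dist}(x,2^{1-k}\mathbb Z).$$

On $[0,1]$, this is the $k$-fold iterate of $1-|2x-1|$.

*Theorem 3:* There is an absolute constant $C$ such that, for all large $k$, some network with one input, two hidden layers and at most $\exp(Ck\rho(k))$ hidden units satisfies $|f_{\mathcal N}-t_k|\le2^{-k}$ on $[-1,2]$.

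Stacking these networks gives a bound for every depth and dimension.

*Corollary 1:* There is an absolute constant $c>0$ such that, for all $n\ge1$, $l\ge2$ and $w\ge w_0(n)$, some network with $n$ inputs, $l$ hidden layers and at most $nlw$ hidden units satisfies

$$b_0(S_{\mathcal N})\ge w^{\,c\,nl\,\gamma(w)}.$$

The same construction bears on the VC-dim.

*Corollary 2:* There are architectures with three hidden layers, a growing number of inputs, and $p\to\infty$ parameters whose VC-dim is $\Omega(\gamma(p)\,p\log p)$.

### B. Lower Bounds With Small Parameters

The networks above use very large weights, so one might hope that a norm constraint restores a polynomial bound. The next theorem, which gives Proposition 2, rules this out from three hidden layers.

*Theorem 4:* There is an absolute constant $c>0$ with the following property. For every $0<\varepsilon\le1$ and every $h\ge h_0(\varepsilon)$, there is a tanh network with one input, three hidden layers, at most $h$ hidden units, and all parameters in $[-\varepsilon,\varepsilon]$, such that at least $h^{c\gamma(h)}$ components of $S_{\mathcal N}$ meet $[0,1]$.

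## IV. Related Literature and Discussion

For ReLU networks, Ergen and Grillo [2] proved polynomial bounds on Betti numbers at fixed depth and exponential lower bounds at growing depth. Telgarsky's lower bound for the tent map [3] likewise rests on counting affine pieces. For one hidden logistic layer, Lezeau and Lotz [6] bounded the degree of the Gauss map of a regular decision boundary polynomially in the width. They assume that the first-layer weights are bounded integers after a common rescaling. Theorems 2 and 3 show that the ReLU conclusions do not carry over to tanh networks with unrestricted weights.

The closest work is [4]. Frijio writes $\sum_{a<2^k}(-1)^aX^aY^{a^2}$, up to a monomial factor, as a sum of products of sparse polynomials of total size $\exp(O(k/(\log k)^{1/4}))$. This also refutes Koiran's real $\tau$-conjecture [7]. Our Lemmas 2 and 3, and the interpolation step in Lemma 4, are his arguments in a different presentation. He points to related constructions in [8] and [9], which we cite on his authority.

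Neural networks are not considered in [4]. Nevertheless, its polynomial can be combined with the emulation in our Lemma 5 to give a two-hidden-layer network with $h^{c(\log\log h)^{1/4}}$ sign changes. We go beyond that consequence in three ways.

1. Lemma 4 handles arbitrary circuits and arbitrary complex polynomial exponents of bounded degree. Its choice of parameters also raises the exponent $1/4$ to $1/2-o(1)$.
2. The second hidden layer can supply a Gaussian factor, which sums of products of sparse polynomials lack. This turns sign changes into uniform approximation. An argument in the style of Viro's patchworking [10] then identifies the homotopy type of the whole decision region.
3. Theorem 4 needs a different source of oscillation. In the variable $\log X$, the example of [4] has frequencies up to $2^k$, and its roots fill an interval of length of order $2^k$. A direct translation to $[0,1]$ therefore needs huge weights. We use superoscillation instead, starting from Berry's idea of integrating bounded frequencies against a Gaussian with a complex center [11]. The new step is an auxiliary variable that places the frequencies on a lattice while keeping the exponent polynomial, so that Lemma 4 applies.

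We also use two standard devices: routing through intermediate parties [12], and obtaining products as finite differences of an activation function [13].

Finally, [1] compares Betti numbers with the VC-dim. At fixed depth, Maass's lower bound $\Omega(p\log p)$ [14] is optimal for piecewise polynomial activations [15]. The quadratic lower bound for sigmoids [16] uses growing depth. We know of no earlier fixed-depth lower bound for tanh that exceeds the order $p\log p$. Corollary 2 obtains one by the usual method of reading off the digits of a weight.

## V. Conclusions

The tanh upper bound of [1] cannot be improved to a polynomial in the number of units at any depth of two or more hidden layers. With three hidden layers, this remains so under any bound on the parameters. In fixed dimension, the Betti numbers of a target region alone cannot force an unrestricted two-hidden-layer tanh network to have $\beta^{c}$ units, for any fixed $c>0$. Depth separations based on this measure must therefore take account of the activation function.

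## Appendix

Fix a light-tailed sigmoid $\sigma$. Let $\mathcal L(h)$ be the closure, in the topology of $C^1$ convergence on compact sets, of the functions implemented by networks with two hidden layers and at most $h$ hidden units. This class is invariant under affine changes of the input. A linear combination of members of $\mathcal L(h)$ and $\mathcal L(h')$ lies in $\mathcal L(h+h')$.

### A. Auxiliary Lemmas

*Lemma 1:* The function $e^y$ is a limit, in $C^1$ on compact sets, of positive increasing functions of the form $E(y)=c_1\sigma(c_2y+c_3)+c_4$.

*Proof:* After replacing $\sigma(t)$ by $\sigma(t)-\sigma(-\infty)$ or by $\sigma(+\infty)-\sigma(-t)$, we may assume that $\sigma>0$ and that $\sigma$ decays faster than any power at $-\infty$. For $t$ sufficiently negative, $a(t)=\sigma(t)/\sigma'(t)$ is defined and positive, and $a'=1-\sigma\sigma''/\sigma'^2$. For every constant $c$, the function $(a'-c)\sigma'^2$ has constant sign near $-\infty$. Hence $a'$ has a limit in $[-\infty,\infty]$ as $t\to-\infty$.

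A positive limit would make $a$ negative. A negative limit would give $a(t)\ge c|t|$ for some $c>0$, hence $\sigma(t)\ge c'|t|^{-1/c}$, contrary to the assumption. So $a'\to0$. It follows that $a(t)=o(|t|)$ and that $a(t+a(t)y)/a(t)\to1$ locally uniformly in $y$.

The function $E(y)=\sigma(t+a(t)y)/\sigma(t)$ has $E(0)=1$, and its logarithmic derivative $a(t)/a(t+a(t)y)$ tends to $1$. ■

Let $\mathcal P(w)$ be the set of integer partitions of $w\ge0$. We use the classical bound $|\mathcal P(w)|\le e^{3\sqrt w}$. Also $|\mathcal P((b+1)^2)|\ge2^b$, since any subset of $\{2,\dots,b+1\}$ can be padded with ones.

*Lemma 2 (after [4, Lemma 3.1]):* Let $L=w+w'$. As a function of $\pi_1,\pi_3\in\mathcal P(w)$ and $\pi_2,\pi_4\in\mathcal P(w')$,

$$\mathbf 1_{\pi_1=\pi_3}\mathbf 1_{\pi_2=\pi_4}=\sum_{j=0}^{2L}F_j,$$

where each $F_j$ has both of the following representations, with real functions $U$ and $V$.

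1. It is a sum of at most $(2L+1)^2$ expressions $\sum_{\pi\in\mathcal P(e)}U(\pi,\pi_1,\pi_2)V(\pi,\pi_3,\pi_4)$, each with $e\le j$.
2. It is a sum of at most $(2L+1)^2$ expressions $\sum_{\pi\in\mathcal P(e)}U(\pi,\pi_1,\pi_4)V(\pi,\pi_3,\pi_2)$, each with $e\le 2L-j$.

*Proof:* Let $m(x)=(1-x)/(1-zx)$. For $p,q\ge1$, let $m_{pq}(z)$ be the coefficient of $x^q$ in $m(x)^p$. It is a polynomial of degree at most $q$, and $m_{pq}(1)=0$. A direct calculation gives

$$1-z\,m(x)m(y)=\frac{(1-z)(1-zxy)}{(1-zx)(1-zy)}.$$

Take $-\log$ of both sides and compare the coefficients of $x^qy^{q'}$, with $q,q'\ge1$. As formal series in $z$,

$$\sum_{p\ge1}\frac{z^p}{p}\,m_{pq}(z)\,m_{pq'}(z)=\frac{z^q}{q}\,\mathbf 1_{q=q'}. \tag{2}$$

Introduce variables $A_p,B_p,C_p,D_p$ for $1\le p\le L$, and the polynomial

$$\begin{aligned}Q={}&\sum_p\frac{z^p}{p}(A_pC_p+B_pD_p)+\sum_{p,q}\frac{z^pm_{pq}(z)}{p}(A_pD_q+C_pB_q)\\&+\sum_{p,q}\frac{z^qm_{pq}(1/z)}{p}(A_pB_q+C_pD_q).\end{aligned}$$

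If $\pi$ has $\mu_p$ parts equal to $p$, write $A^\pi=\prod_p A_p^{\mu_p}$ and $u(\pi)=\prod_p p^{\mu_p}\mu_p!$. Let $H_{1234}(z)$ be the coefficient of $A^{\pi_1}B^{\pi_2}C^{\pi_3}D^{\pi_4}$ in $e^Q$. It is a polynomial in $z$.

At $z=1$, only the first sum in $Q$ survives. Therefore

$$u(\pi_1)u(\pi_2)H_{1234}(1)=\mathbf 1_{\pi_1=\pi_3}\mathbf 1_{\pi_2=\pi_4}.$$

Define $F_j$ as $u(\pi_1)u(\pi_2)$ times the coefficient of $z^j$ in $H_{1234}$.

Now replace $z$ by $1/z$ in $Q$, and multiply every variable of index $p$ by $z^p$. The result is $Q$ with $B$ and $D$ exchanged. Hence

$$z^{2L}H_{1234}(1/z)=H_{1432}(z), \tag{3}$$

where $H_{1432}$ is defined with $\pi_2$ and $\pi_4$ exchanged. In particular, $\deg H_{1234}\le2L$, so the $F_j$ have the required sum.

By (2), the first two sums in $Q$ together equal

$$\sum_{p\ge1}\frac{z^p}{p}\Big(A_p+\sum_qm_{pq}B_q\Big)\Big(C_p+\sum_qm_{pq}D_q\Big),$$

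where $A_p=C_p=0$ for $p>L$. The third sum is a polynomial in $(z,A,B)$ plus the same polynomial in $(z,C,D)$. Expanding the exponential gives

$$H_{1234}(z)=\sum_{e\ge0}z^e\sum_{\pi\in\mathcal P(e)}\frac{R_\pi(\pi_1,\pi_2;z)\,R_\pi(\pi_3,\pi_4;z)}{u(\pi)},$$

with each $R_\pi$ polynomial in $z$. To extract the coefficient of $z^j$, choose $e\le j$ and the power of $z$ taken from the first factor. This gives the first representation. By (3), the same argument applied to the coefficient of $z^{2L-j}$ in $H_{1432}$ gives the second. ■

A *scheme of type $(K,\nu,W)$* on $\Lambda_k$ consists of the following data.

- There are $K$ vertices, among which the digit positions of $a\in\Lambda_k$ are distributed.
- There are $\nu$ directed edges for every ordered pair of vertices, including equal ones.
- Every edge $e$ has an integer weight $w_e\ge0$, with $\sum_e w_e\le W$, and takes a label in $\mathcal P(w_e)$.
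- Every vertex has a *table*, which is an arbitrary complex function of its own digits and of the labels of its incident edges.

The *value* of the scheme at $a$ is the sum, over all labelings, of the product of the tables.

*Lemma 3 (after [4, Lemma 4.1]):* Let $K=q^2$, let $\nu$ be even, and let $N=\nu K^2$. The value of a scheme of type $(K,\nu,W)$ is a sum of at most $(2W+1)^{3N/2}$ values of schemes of type $(q,\nu q^2/2,W)$. Each of these has $N/2$ edges, and each of its vertices holds the digits of $q$ old vertices.

*Proof:* Give the two ends of each edge independent labels, and multiply by the indicator that they agree. Arrange the vertices in a $q\times q$ array. For $1\le t\le\nu/2$, pair edge number $2t-1$ from $(x,y)$ to $(x',y')$ with edge number $2t$ from $(x,y')$ to $(x',y)$. Every edge belongs to exactly one pair.

In a pair, call the end labels at $(x,y),(x,y'),(x',y'),(x',y)$ respectively $\pi_1,\pi_2,\pi_3,\pi_4$. Apply Lemma 2 to each of the $N/2$ pairs, and fix an index $j$ for every pair. There are at most $(2W+1)^{N/2}$ choices. Summing over the pairs gives $\sum j+\sum(2L-j)\le2W$, so one of these two sums is at most $W$.

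Suppose that $\sum j\le W$. Use the first representation for every pair, and fix one of its expressions. There are at most $(2W+1)^N$ choices in all. The factor $U$ involves only ends in row $x$, and $V$ only ends in row $x'$. Merge every row into one vertex. Its table is the product of the old tables and the factors attached to that row, summed over the old end labels in the row. Each pair becomes one edge from $x$ to $x'$, with label $\pi$. There are $\nu q^2/2$ such edges for every $(x,x')$, and the total weight is at most $W$.

Otherwise, use the second representation and merge the columns in the same way. ■

*Lemma 4:* Fix $n$ and $d$. Let $s$ be large and $r=2\lceil\log s\rceil$. Let $\chi:\Lambda_k\to\{0,1\}$ have size at most $s$, and let $P$ be a complex polynomial of degree at most $d$ in $n$ variables. Then $\operatorname{Re}(\chi e^{P})$ is a sum of $\exp(O(s\rho(s)))$ products $T_1\cdots T_r$ of real functions on $\Lambda_k$. For each product, the digits are partitioned into $r$ blocks of $O(s/\log s)$ digits, and $T_i$ depends only on block $i$. The implied constants depend only on $n$ and $d$.

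*Proof:* We may assume $d\ge1$. Let $m$ be maximal with $K=r^{2^m}\le s^{1/4}$. Then $2^{-m}=O(\rho(s)^2)$. We first express $\chi e^P$ as the value of a scheme on $K$ vertices, numbered $0,\dots,K-1$, and then reduce it.

*Step 1: The polynomial.* Let $\omega=\lceil k/K^2\rceil$ and $b=2^\omega$. Write each coordinate of $a$ in base $b$ as $\sum_{0\le p,q<K}d_{pq}b^{p+Kq}$. Vertex $p$ holds the digits $d_{pq}$ for all $q$, so it holds $O(s/K)$ binary digits in all. Put

$$g_p(Z)=\sum_qd_{pq}Z^q,\qquad g(Z)=\sum_pb^pg_p(Z).$$

Treating all coordinates at once, we regard $g_p$ and $g$ as vectors of polynomials. Then $a=g(b^K)$, and $P(g(Z))$ has degree less than $dK$. By Lagrange interpolation,

$$P(a)=\sum_{u=0}^{dK-1}\mu_uP(g(u)),$$

where the numbers $\mu_u$ do not depend on $a$.

For every $u<dK$, vertex $p$ sends $g_p(u)$ to vertex $u\bmod K$. That vertex can then evaluate $\exp(\mu_uP(g(u)))$, and includes this factor in its table. Each $g_p(u)$ has $O(\omega+K\log K)=O(s/K^2)$ bits. Thus every vertex sends and receives $O(s/K)$ bits.

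*Step 2: The circuit.* By inserting copying gates, we may assume that the circuit for $\chi$ has $O(s)$ gates and fan-out at most two. Distribute the gates evenly among the vertices. The value on each wire is sent from the vertex holding its source to the vertex holding its target. Again, every vertex sends and receives $O(s/K)$ bits. A table is set to zero unless all messages sent by its vertex are correct, given its digits and the messages it receives. The vertex holding the output also requires the output to be $1$.

*Step 3: Routing.* Split the entire message from $u$ to $v$ into $K$ pieces whose lengths differ by at most one. Send piece $y$ along a first edge from $u$ to $y$, and then along a second edge from $y$ to $v$. The table at $y$ checks that the piece is forwarded unchanged. This uses two edges for every ordered pair, each carrying $O(s/K^2+K)=O(s/K^2)$ bits.

Encode these bit strings as partitions of a number $O(s^2/K^4)$, and let the tables vanish on unused labels. For each $a$, exactly one labeling passes all checks if $\chi(a)=1$, and none does otherwise. We obtain a scheme of type $(K,2,W)$ with value $\chi e^P$. It has $N=2K^2$ edges, and $NW=O(s^2)$.

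*Step 4: Reduction.* Apply Lemma 3 a total of $m$ times. Since $r$ is even, the edge multiplicity remains even. The number of resulting schemes is at most

$$(2W+1)^{3N}=\exp(O(\sqrt s\log s)).$$

Each has $r$ vertices, each holding $O(s/r)$ digits, and $N/2^m$ edges. By the Cauchy–Schwarz inequality, its number of labelings is at most

$$\exp\Big(3\sum_e\sqrt{w_e}\Big)\le\exp\big(3\sqrt{NW/2^m}\big)=\exp(O(s\rho(s))).$$

Each labeling contributes a product of $r$ complex functions, one for each block. The real part of such a product is a sum of at most $2^r$ real products of the same form. ■

*Lemma 5:* Fix $n$. If $\chi$ has size at most $s$, with $s$ large, and $\lambda>0$, then

$$\Gamma(x)=\sum_{a\in\Lambda_k}\chi(a)e^{-\lambda|x-a|^2}$$

belongs to $\mathcal L(h)$ for some $h=\exp(O(s\rho(s)))$. The implied constant depends only on $n$.

*Proof:* Apply Lemma 4 with $P(a)=-\lambda|a|^2$. The factor $e^{2\lambda a\cdot x}$ is a product over the digits of $a$, so the sum over $a$ factors over the blocks. Hence $\Gamma$ is a sum of $\exp(O(s\rho(s)))$ terms

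$$e^{-\lambda|x|^2}R_1(x)\cdots R_r(x),$$

where each $R_i$ is a linear combination of $2^{O(s/\log s)}$ exponentials of linear forms. In $C^1$ on compact sets,

$$e^{-\lambda|x|^2}\prod_{i=1}^rR_i=\lim_{\eta\to0}\ \eta^{-r}\sum_{I\subseteq\{1,\dots,r\}}(-1)^{r-|I|}\exp\Big(-\lambda|x|^2+\eta\sum_{i\in I}R_i\Big),$$

because the sum equals $e^{-\lambda|x|^2}\prod_i(e^{\eta R_i}-1)$. In the same sense, $|x|^2$ is the limit of $\theta^{-2}\sum_i(e^{\theta x_i}+e^{-\theta x_i}-2)$ as $\theta\to0$.

Thus $\Gamma$ is a limit of networks with two hidden layers of exponential units. The first layer contains the exponentials in all the $R_i$ and $2n$ further units. The second contains $2^r$ units for each term. Finally, Lemma 1 replaces each exponential unit by one $\sigma$ unit. ■

### B. Proof of Theorem 1

Let $A'=\Lambda_k\setminus A$ and $D=[0,2^k-1]^n$. Consider the continuous piecewise affine function

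$$G(x)=\min_{a\in A}|x-a|^2-\min_{b\in A'}|x-b|^2,$$

and let $A_x$ and $A'_x$ be the two sets of minimizers.

*Step 1: Sublevel sets of $G$.* Suppose that $x_i\ge2^k-1$. Changing the $i$th coordinate of any $a\in A$ to $2^k-1$ gives a point of $A'$, and lowers the squared distance to $x$ by at least $1$. The case $x_i\le0$ is similar. Hence $G\ge1$ outside the interior of $D$, and

$$\{G\le0\}=A+[-\tfrac12,\tfrac12]^n.$$

Triangulate $D$ so that $G$ is affine on each simplex and $\{G\le0\}$ is a subcomplex. Let $\eta_0\in(0,1)$ be smaller than every positive value of $G$ at a vertex. Then $\{G\le\eta\}$ deformation retracts onto $\{G\le0\}$ for $0<\eta<\eta_0$.

*Step 2: A transverse vector field.* Suppose that the convex hulls of $A_x$ and $A'_x$ meet, say $\sum\mu_aa=\sum\nu_bb$ with convex weights. Then $G(x)=\sum\mu_a|a|^2-\sum\nu_b|b|^2$. The weights can be fixed for each pair of subsets, so this occurs for only finitely many values of $G$.

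Choose $0<\eta_1<\eta_2<\eta_0$ such that $[\eta_1,\eta_2]$ contains none of these values. The set $U=\{\eta_1\le G\le\eta_2\}$ is compact. For each $x\in U$, the sets $A_x$ and $A'_x$ are strictly separated by a hyperplane. Moreover, $A_y\subseteq A_x$ and $A'_y\subseteq A'_x$ for $y$ near $x$. A partition of unity therefore gives a smooth compactly supported vector field $v$ with

$$v(x)\cdot(b-a)>1\qquad(a\in A_x,\ b\in A'_x) \tag{4}$$

for all $x$ in a neighborhood of $U$. There, $G$ increases along $v$ at rate at least $2$.

Now let $f$ be a $C^1$ function with the following property.

($*$) $f>0$ on $\{G\le\eta_1\}$, $f<0$ on $\{G\ge\eta_2\}$, and $v\cdot\nabla f<0$ at every zero of $f$.

Then $\{f\ge0\}$ is compact and invariant under the forward flow of $-v$. Following this flow until $G\le\eta_1$ is a deformation retraction onto $\{G\le\eta_1\}$. By Step 1, it suffices to construct a network satisfying ($*$).

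*Step 3: A Gaussian sum satisfying ($*$).* Let $\Gamma$ and $\Gamma'$ be the sums of Lemma 5 for the indicators of $A$ and $A'$. Put $\eta=(\eta_1+\eta_2)/2$ and $F=e^{\lambda\eta}\Gamma-\Gamma'$. Then

$$F=\Gamma\,(e^{\lambda\eta}-e^{\lambda G_\lambda}),\qquad G_\lambda=\lambda^{-1}\log(\Gamma'/\Gamma).$$

Since $|G_\lambda-G|\le\lambda^{-1}\log|\Lambda_k|$ everywhere, the two sign conditions hold for large $\lambda$.

Next, $\nabla G_\lambda=2(\bar b-\bar a)$, where $\bar a$ and $\bar b$ are the averages of $A$ and $A'$ with the Gaussian weights. Suppose that $x_j\to x\in U$ and $\lambda_j\to\infty$. Then the normalized weights of the points outside $A_x$ and $A'_x$ tend to zero. By (4) and compactness, $v\cdot\nabla G_\lambda>0$ on $U$ for large $\lambda$. So $F$ satisfies ($*$).

*Step 4: The network.* Choose $R$ with $e^R>2ne^{2^k}$, and let $D'=[-R,R]^n$. Property ($*$), restricted to $D'$, is open in the $C^1$ topology. By Lemma 5, some network $f_0$ with $\exp(O(s\rho(s)))$ units satisfies it on $D'$. Since $\sigma$ is bounded, $|f_0|\le C_0$ on $\mathbb R^n$ for some $C_0>0$.

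Let $u(x)=\sum_i(E(x_i)+E(-x_i))$, with $E$ as in Lemma 1. If $E$ is close enough to the exponential on $[-R,R]$, there is a $\theta$ such that $u<\theta$ on $D$ and $u>\theta$ outside $D'$. Set

$$f=f_0-4C_0\,\tilde E\big(M(u-\theta)\big),$$

where $\tilde E$ is also as in Lemma 1. First choose $M$ large, and then choose $\tilde E$ close to the exponential, with $\tilde E(0)\ge\frac12$. The subtracted term is then arbitrarily $C^1$-small on $D$, positive everywhere, and at least $2C_0$ outside $D'$. Hence $f$ satisfies ($*$) on all of $\mathbb R^n$. It uses $2n$ more units in the first layer and one more in the second. ■

### C. Proof of Theorem 2

Let $m=\beta-\beta_0$. Let $i(1)\le\dots\le i(m)$ be the list in which each $i\ge1$ occurs $\beta_i$ times. Let $X\subset\mathbb R^n$ be the union of

- the segment $[1,2m+1]\times\{1\}^{n-1}$;
- the spheres $\partial\big([2j,2j+1]\times[1,2]^{i(j)}\big)\times\{1\}^{n-1-i(j)}$, for $1\le j\le m$;
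- the points $(2m+1+j,1,\dots,1)$, for $1\le j<\beta_0$.

The spheres are disjoint, and each meets the segment in one edge. Thus $X$ is homotopy equivalent to a wedge of spheres together with $\beta_0-1$ isolated points, and $b_i(X)=\beta_i$.

Put $A=2X\cap\mathbb Z^n$ and $k=\lceil\log_2(4\beta+2)\rceil$. The set $2X$ is a union of boxes with even vertices. The set $A+[-\frac12,\frac12]^n$ is the union of the same boxes, each enlarged by $\frac12$ in every direction. The two families have the same intersection pattern, so their unions are homotopy equivalent by the nerve theorem.

Membership in $A$ depends only on $a_1\bmod4$ and on $O_n(1)$ comparisons of coordinates with constants. So $A$ has size $s=O_n(\log\beta)$. Since $s\rho(s)=O_n(\log\beta/\gamma(\beta))$, Theorem 1 completes the proof. ■

### D. Proof of Theorem 3

Let $N=8^k$, and define

$$g(x)=\frac1{k\sqrt\pi}\sum_{a=-4N}^{4N-1}t_k(a/N)\,e^{-(Nx-a)^2/k^2}.$$

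Let $x\in[-1,2]$. By Poisson summation, the normalized Gaussian weights, summed over all $a\in\mathbb Z$, total $1+O(e^{-\pi^2k^2})$. Those with $|Nx-a|>k^2$ total $O(e^{-k^2/2})$. All other indices lie in the range of summation and satisfy $|t_k(a/N)-t_k(x)|\le k^24^{-k}$. Hence $|g-t_k|=o(2^{-k})$, uniformly on $[-1,2]$.

The number $4^kt_k(a/N)=\operatorname{dist}(a,2\cdot4^k\mathbb Z)$ is an integer with at most $2k+1$ binary digits. Each digit is computed from those of $a+4N$ with $O(k)$ gates. So $g$ is a linear combination of $2k+1$ sums as in Lemma 5, in the variable $Nx+4N$, with $s=O(k)$. ■

### E. Proof of Corollary 1

By (1) and Theorem 3, we can take $k=\lfloor c_1\gamma(w)\log w\rfloor$, with $c_1>0$ absolute, and find a network $g$ with at most $w$ units and $|g-t_k|\le\delta=2^{-k}$ on $[-1,2]$. For $w\ge w_0(n)$, we have $\delta\le1/(4n)$.

The function $\phi=2g-\frac12$ maps $[-1,2]$ into itself. It maps each of the $2^k$ dyadic subintervals of $[0,1]$ of length $2^{-k}$ onto a set containing $[0,1]$.

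Let $j=\lfloor l/2\rfloor$, and let $\psi$ be the composition of $j-1$ copies of $\phi$, followed by $g$. Call a point *low* if $\psi\le\delta$ there, and *high* if $\psi\ge1-\delta$. The function $g$ alternates $2^k$ times between these two levels on $[0,1]$. By the intermediate value theorem, each precomposition with $\phi$ multiplies the number of alternations by at least $2^k$. So there are $2^{kj}+1$ increasing points of $[0,1]$ that are alternately low and high. Also $\psi\le1+\delta$ on $[0,1]$.

As in [1, Lemma 4], combine the coordinates by setting $f(x)=\sum_i\psi(x_i)-n+\frac12$. On $[0,1]^n$, this function is positive when all coordinates are high, and negative when any coordinate is low. Therefore

$$b_0(\{f\ge0\})\ge(2^{kj-1}-1)^n\ge w^{\,c\,nl\,\gamma(w)}.$$

The network has $2j$ hidden layers and at most $njw$ units. If $l$ is odd, use $\sigma(f)-\sigma(0)$, which has the same sign as $f$. ■

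### F. Proof of Corollary 2

For $0\le a<2^k$ and $0\le j<k$, let $\chi(a,j)$ be digit $j$ of $a$. This extends to a function on $\{0,\dots,2^k-1\}^2$ of size $O(k)$. Lemma 5, with $\lambda$ large, gives a two-hidden-layer network $g$ with $h=\exp(O(k\rho(k)))$ units and $|g-\chi|<\frac14$ on the grid. Given a large $m$, use (1) to choose $k=\Theta(\gamma(m)\log m)$ with $h^2\le m$.

Consider the $mk$ inputs $(e_i,j)\in\mathbb R^{m+1}$, where $e_1,\dots,e_m$ are the unit vectors and $0\le j<k$. Given any labeling of these inputs, let $a_i$ be the integer whose digit $j$ is the label of $(e_i,j)$. Then the sign of

$$g\Big(\sum_{i\le m}a_ix_i,\ x_{m+1}\Big)-\frac12$$

realizes the labeling.

The two arguments of $g$ can be approximated arbitrarily well by a new first layer of two units. Indeed, $(\sigma(b+\eta y)-\sigma(b))/(\eta\sigma'(b))\to y$ as $\eta\to0$ whenever $\sigma'(b)\ne0$. The resulting architecture has $\Theta(m)$ parameters and shatters $mk$ points. ■

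### G. Proof of Theorem 4

The next lemma produces a rapid oscillation from real exponentials $e^{xv}$ with $|v|\le2$. For real $u$, the second term in its exponent forces $v$ to be close to $1/(1+u^2)\le1$. The first term then moves $u$, in effect, to a complex point near a pole of $1/(1+u^2)$.

*Lemma 6:* Let $M$ be a power of two, and put

$$\lambda=M^5,\qquad V=\lambda^2,\qquad\delta=\frac{1-\mathrm i}{4M},\qquad u_0=\mathrm i(1-\delta),\qquad\kappa=\frac1{1+u_0^2}.$$

Define

$$Z(x)=V^{-2}\sum_{u,v}\exp\Big(-\lambda(u-u_0)^2-4\lambda\big((1+u^2)v-1\big)^2\Big)\,e^{xv},$$

where $u$ and $v$ range over $V^{-1}\mathbb Z\cap[-2,2)$. As $M\to\infty$, we have $\kappa=(1+\mathrm i)M+O(1)$ and, uniformly for $x\in[0,1]$,

$$Z(x)=\frac{\pi\kappa}{2\lambda}\,e^{\kappa x}\,(1+o(1)). \tag{5}$$

*Proof:* We have $\kappa=\frac12\big(\frac1\delta+\frac1{2-\delta}\big)$, which gives the first claim. Also $u_0=-\frac1{4M}+\mathrm i\big(1-\frac1{4M}\big)$. So, for real $u$, the factor $e^{-\lambda(u-u_0)^2}$ has modulus at most $e^\lambda$. For $|u|\ge2$ and large $M$, it has modulus at most $e^{-\lambda u^2/2}$. Write $p=1+u^2$ and

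$$g(u)=\frac1p\exp\Big(\frac xp+\frac{x^2}{16\lambda p^2}\Big).$$

*Step 1: The sum over $v$.* For $|v|\ge2$ and real $u$, we have $4(pv-1)^2\ge v^2$. Extending the range of $v$ to all of $V^{-1}\mathbb Z$ therefore changes $Z$ by $O(e^{-2\lambda})$. For $|u|\le2$, we have $1\le p\le5$. Poisson summation for a Gaussian gives

$$V^{-1}\sum_{v\in V^{-1}\mathbb Z}e^{-4\lambda(pv-1)^2+xv}=\sqrt{\frac\pi{4\lambda}}\;g(u)\,\Big(1+O\big(e^{-\pi^2V^2/(100\lambda)}\big)\Big).$$

The function $g$ is uniformly bounded on the real line. Extending the range of $u$ as well, we get

$$Z(x)=\sqrt{\frac\pi{4\lambda}}\;V^{-1}\sum_{u\in V^{-1}\mathbb Z}e^{-\lambda(u-u_0)^2}g(u)+O(e^{-\lambda}).$$

*Step 2: The sum over $u$.* In the strip $|\operatorname{Im}u|\le\frac12$, the function $g$ is analytic and uniformly bounded. Shifting contours to the edges of this strip shows that the Fourier transform of the summand at a real frequency $\xi$ is $O(e^{9\lambda/4-|\xi|/2})$. By Poisson summation, the normalized sum differs from

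$$J=\int_{\mathbb R}e^{-\lambda(u-u_0)^2}g(u)\,du$$

by $O(e^{9\lambda/4-\pi V})=O(e^{-\lambda})$.

*Step 3: The integral.* In the strip $0\le\operatorname{Im}u\le\operatorname{Im}u_0$, we have $|u-\mathrm i|\ge1/(4M)$ and $|u+\mathrm i|\ge1$. So $g$ is analytic and, for each fixed $M$, bounded there. Hence

$$J=\int_{\mathbb R}e^{-\lambda t^2}g(u_0+t)\,dt.$$

In the same strip, $|1/p|$ and $|p'/p|$ are $O(M)$, so $|g'/g|=O(M^2)$. It follows that

$$|g(u_0+t)/g(u_0)-1|\le e^{O(M^2|t|)}-1.$$

Since $M^2/\sqrt\lambda\to0$, we obtain $J=\sqrt{\pi/\lambda}\,g(u_0)(1+o(1))$.

Finally, $g(u_0)=\kappa e^{\kappa x}(1+o(1))$, because $\kappa^2/\lambda\to0$. The additive errors $O(e^{-\lambda})$ are negligible, because $|e^{\kappa x}|\ge1$. ■

*Proof of Theorem 4:* Consider the points at which the argument of $\kappa e^{\kappa\varepsilon x}$ is a multiple of $\pi$. By (5), for $M\ge M_0(\varepsilon)$, the function $\operatorname{Re}Z(\varepsilon x)$ has strictly alternating signs at $\varepsilon M/4$ or more points of $[0,1]$. We construct a network with the same signs at these points.

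*The first layer.* Let $2^k=4V$, so that $k=\Theta(\log M)$. Write $u=a_1/V-2$ and $v=a_2/V-2$, with $a\in\{0,\dots,2^k-1\}^2$. The coefficient of $e^{xv}$ in the sum defining $Z$ is $e^{P(a)}$, where $P$ is a complex polynomial of degree $6$.

Let $d_0,\dots,d_{k-1}$ be the binary digits of $a_2$. The first hidden layer consists of the $k$ units

$$\tau_j=\tanh(\varepsilon2^{j-1}x/V),\qquad0\le j<k.$$

Their weights are at most $\varepsilon$, and their biases are zero. Since $e^{\varepsilon2^jx/V}=(1+\tau_j)/(1-\tau_j)$, the function $\operatorname{Re}Z(\varepsilon x)$ has the same sign as

$$\Phi=\sum_a\operatorname{Re}\big(e^{P(a)}\big)\prod_j(1+\tau_j)^{d_j}(1-\tau_j)^{1-d_j}.$$

Apply Lemma 4 with $\chi=1$ and $s=2k$. It writes $\Phi$ as a sum of $\exp(O(k\rho(k)))$ products of $r=O(\log k)$ factors. Each factor is a multilinear polynomial in $O(k/\log k)$ of the $\tau_j$.

*The other two layers.* For each $q\ge1$, choose $|b_q|\le\varepsilon/2$ with $\tanh^{(q)}(b_q)\ne0$. Uniformly on compact sets,

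$$y_1\cdots y_q=\lim_{\eta\to0}\frac{1}{\eta^q\tanh^{(q)}(b_q)}\sum_{I\subseteq\{1,\dots,q\}}(-1)^{q-|I|}\tanh\Big(b_q+\eta\sum_{i\in I}y_i\Big). \tag{6}$$

Apply (6), with $0<\eta\le\varepsilon$, to every nonconstant monomial of every factor. Each factor is then approximated by an affine function of $2^{O(k/\log k)}$ second-layer units. Fix $\eta$ so small that the sum of the products of these approximations still has the required signs.

Apply (6) again to these products, with $q=r$ and a new parameter $\eta'$. This uses $2^r$ third-layer units for each product. Their weights are $\eta'$ times numbers that are already fixed, and their biases are $b_r+O(\eta')$. For small $\eta'$, all of them lie in $[-\varepsilon,\varepsilon]$, and the signs are preserved. Finally, multiply the output by a small positive constant, which brings the output weights into $[-\varepsilon,\varepsilon]$.

The network has $\exp(O(k\rho(k)))$ units, with an absolute implied constant. At least $\varepsilon M/8-1$ components of its decision region meet $[0,1]$. By (1), a budget of $h$ units allows $\log M\ge c_1\gamma(h)\log h$, with $c_1>0$ absolute. Taking $c=c_1/2$ proves the theorem. ■

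### H. Further Comments on the Limits of the Presented Results

The growth proved here is superpolynomial, but $\gamma$ increases extremely slowly. The theorems are obstructions to general upper bounds, and they make no prediction about networks of practical size. The parameters must also be specified very precisely. In Theorem 4, no lower bound on the classification margin is claimed.

Nothing is proved about one hidden layer, so Proposition 1 of [1] is not contradicted. Nothing is proved about the arctangent either, since both constructions obtain real exponentials from the activation function. Finally, a wide gap remains between $h^{c\gamma(h)}$ and the upper bound $2^{O(h^2)}$. We do not know whether tanh networks of fixed depth and fixed input dimension can have Betti numbers exponential in a power of $h$.
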